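# Sharp Limits on the Number of Covariates for Rosenbaum's Rank-based Estimator in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rosenbaum's regression adjusted estimator of a constant treatment effect inverts the Wilcoxon test applied to least squares residuals. For a completely randomized experiment with $N$ units and a fixed number $p$ of covariates, Ghosh, Deb, Karmakar and Sen proved its asymptotic normality under a condition on the number of close pairs of residuals. We determine how large $p$ can be when the treated fraction has a limit in $(0,1)$. Under their condition, the limit theorem and a plug-in confidence interval are valid for $p=O(N^{3/4})$, with arbitrary covariates and without their monotonicity assumption. If $p/N^{3/4}\to\infty$ is allowed, there are covariates for which no estimator of any kind is consistent under that condition. Their stronger condition, which counts pairs up to distance $N^{-\nu}$, moves the threshold to exactly $N^{1-\nu/2}$. The positive results follow from a finite sample approximation bound that holds for all outcomes and covariates. We also study a linear model with $p=o(N)$ Gaussian covariates and independent errors that have a square-integrable density and power tails of index $\alpha<2$. There the estimator is as efficient as with known regression coefficients if and only if $p=o(N^{2-2/\alpha})$, and a single covariate makes it inconsistent when $\alpha\le 2/3$.

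**Keywords:** Covariate adjustment, heavy tails, leverage, lower bound, randomization inference, Wilcoxon rank-sum statistic.

## 1 Introduction

Since Fisher (1935), the random assignment of treatment has served as a basis for inference that needs no model for the outcomes. Covariates can be used within this framework. Rosenbaum (2002) proposed subtracting a hypothesized effect from the treated outcomes, regressing the result on the covariates, and applying a rank test to the residuals. Inverting the test as in Hodges and Lehmann (1963) gives an estimator of the effect.

Ghosh et al. (2022), henceforth GDKS, found the limiting randomization distribution of this estimator for the Wilcoxon test and a least squares fit. In place of moment conditions, their Theorem 3.3 assumes that the number of pairs of residuals within $hN^{-1/2}$ of each other is asymptotically linear in $h$. They also assume that the test statistic is monotone in the hypothesized effect. The number $p$ of covariates is fixed, and their remainder bound is of order $p/\sqrt N$.

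For mean-based estimators, growing $p$ has been studied in depth. Lei and Ding (2021) extended the theory of Lin (2013), reaching nearly $N^{2/3}$ covariates with a bias correction, and Lu et al. (2023) allowed $p$ proportional to $N$. These results permit heterogeneous effects, but they rest on moment conditions and on closed-form estimators. Recent work on rank statistics by Chen and Li (2026) and Lou et al. (2026) concerns fixed dimension, and calibrates the statistic instead of ranking residuals. We know of no published design-based theory for Rosenbaum's estimator with growing $p$.

In this paper we find the exact range of $p$ to which the theorem of GDKS extends. The threshold is $N^{3/4}$, for the following reason. The Wilcoxon statistic fluctuates on the scale $N^{3/2}$, so the precision of the estimator is set by the $N^{3/2}$ closest pairs of residuals. About $N^{3/4}$ units can supply all these pairs, and least squares can immobilize the residual of one unit per covariate. We show that no arrangement of outcomes and covariates causes a failure earlier, and that this one defeats every estimator.

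### 1.1 Summary of our contributions

Throughout, the treatment effect is constant, the design is completely randomized, and ties receive average ranks. Statement numbers for GDKS refer to their version of August 2022.

Theorem 2.1 approximates the randomization distribution of the estimator, in finite samples, by an explicit function of the pair counts. The error vanishes uniformly over all outcomes when $p=o(N^{3/4})$ or when the largest leverage tends to zero.

Under the pair-count conditions of GDKS, Theorems 2.2 and 2.3 give asymptotic normality and a consistent standard error for $p=O(N^{1-\nu/2})$. Here $\nu=1/2$ corresponds to their basic condition. Theorem 2.3 also covers the bandwidth $N^{-1/2}$, which their Remark 4.2 left unproved.

Theorem 3.1 is the matching lower bound over all estimators. Propositions 3.1 and 3.2 show that beyond the threshold the limit theorem can fail even with Gaussian errors, and even with all leverages below a prescribed constant.

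Section 4 concerns the efficiency gain in Theorem 3.4 of GDKS, which assumes Gaussian errors. For Gaussian covariates and any square-integrable error density, Theorem 4.1 gives the exact asymptotic cost of the least squares fit. Under power tails this yields a second sharp limit on $p$.

Some ingredients are classical. The role of leverage, and the distortion of residuals by a high-dimensional fit, go back to Huber (1973); see also Mammen (1996). The slow convergence of least squares under stable errors is well known (Blattberg and Sargent, 1971), as is the loss of Wilcoxon efficiency under added noise (see Sen et al., 2015). Chen et al. (2026) study mean-based inference in experiments dominated by a few units. From GDKS we take the idea of splitting the statistic into its null value and a count of close pairs. What is new is a bound on the effect of the fit that holds at all scales at once, together with the matching constructions.

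## 2 Inference with many covariates

A simple random sample of $m$ of the $N$ units is treated, and $Z\in\{0,1\}^N$ records the assignment. We observe $Y=b+\tau Z$, where the vector $b$ of control potential outcomes is fixed. Write $\lambda_N=m/N$. In asymptotic statements $\lambda_N\to\lambda\in(0,1)$, and we usually suppress the index $N$.

The fixed covariate matrix $X$ contains an intercept and has rank $p+1$. Let $P$ be the projection onto its column space and $P_0=P-N^{-1}\mathbf 1\mathbf 1^\top$. The leverages $\ell_i=(P_0)_{ii}$ lie in $[0,1]$ and sum to $p$.

For a hypothesized effect $\tau'$, let $W(\tau')$ be the sum of the average ranks of the treated entries of $(I-P)(Y-\tau'Z)$, minus $m(N+1)/2$. Rosenbaum's estimator is
$$\hat\tau=\tfrac12\big(\sup\{\tau':W(\tau')>0\}+\inf\{\tau':W(\tau')<0\}\big).$$
If either term is infinite, we let $\hat\tau$ be the difference in means. We do not assume that $W$ is monotone.

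### 2.1 Randomization distribution for arbitrary outcomes and covariates

Let $e=(I-P)b$. For $t>0$ define
$$n(t)=\#\{i>j:|e_i-e_j|\le t\},\qquad c_i(t)=\sum_{j=1}^N\frac{t^2}{t^2+(e_i-e_j)^2},\qquad K(t)=\sum_{i=1}^Nc_i(t).$$
Thus $c_i(t)$ is a smoothed count of the neighbors of unit $i$. The covariates enter our error bound through
$$\rho=\sup_{t>0}\frac{\sum_i\ell_ic_i(t)}{K(t)+N^{3/2}},$$
an average leverage that gives more weight to units with many neighbors. Finally, put
$$\Psi(t)=\Phi\Big(\sqrt{12\lambda_N(1-\lambda_N)}\;N^{-3/2}n(t)\Big).$$
The following result underlies all our positive statements (see Appendix B.1 for a proof).

**Theorem 2.1** (Finite sample approximation). *Let $0<\lambda_0\le\lambda_N\le1-\lambda_0$. There is a constant $C$, depending only on $\lambda_0$, such that for all $b$, $X$, $t>0$ and $\delta\in(0,1/2]$,*
$$\Psi((1-\delta)t)-\Delta\le\mathbb P(\hat\tau-\tau\le t)\le\Psi((1+\delta)t)+\Delta,\qquad \Delta=C\delta^{-2}(\rho+N^{-3/16}).$$
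*The same bounds hold for $\tau-\hat\tau$. Moreover,*
$$\rho\le\min\Big\{\frac{p}{2N^{3/4}},\ \max_i\ell_i\Big\}.\tag{2.1}$$

### 2.2 Asymptotic distribution and plug-in standard error

Fix $\nu\in(0,1/2]$.

**Assumption $\mathrm A_\nu$.** There is a constant $\mathcal J\in(0,\infty)$ such that, for all $h>0$ and $u\in[\nu,1/2]$,
$$N^{u-2}\,n(hN^{-u})\to h\mathcal J.$$

**Remark 2.1** (On Assumption $\mathrm A_\nu$). For $\nu=1/2$ this is Assumption 2 of GDKS, and for $\nu<1/2$ it is their Assumption 4. They count ties and diagonal pairs differently, but letting $h\downarrow0$ shows that these number $o(N^{2-u})$ under either formulation.

The next two theorems are proved in Appendices B.2 and B.3.

**Theorem 2.2** (CLT with many covariates). *Suppose that $\mathrm A_\nu$ holds, and that either $p=O(N^{1-\nu/2})$ or $\max_i\ell_i\to0$. Then $\rho\to0$ and*
$$\sqrt N(\hat\tau-\tau)\xrightarrow{d}\mathcal N\big(0,\{12\lambda(1-\lambda)\mathcal J^2\}^{-1}\big).\tag{2.2}$$

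To estimate $\mathcal J$, GDKS use the fitted residuals $\hat e=(I-P)(Y-\hat\tau Z)$ and
$$\hat{\mathcal J}=N^{\nu-2}\,\#\{(i,j):0\le\hat e_j-\hat e_i<N^{-\nu}\}.$$

**Theorem 2.3** (Consistent estimation of $\mathcal J$). *Under the assumptions of Theorem 2.2, $\hat{\mathcal J}\to\mathcal J$ in probability. Hence the interval*
$$\hat\tau\pm z_{\gamma/2}\{12N\lambda_N(1-\lambda_N)\hat{\mathcal J}^2\}^{-1/2}$$
*has limiting coverage $1-\gamma$.*

For $\nu=1/3$, the value used in the simulations of GDKS, these results allow $O(N^{5/6})$ arbitrary covariates.

## 3 Lower bounds beyond the threshold

In this section $\nu\in(0,1/2]$ is fixed, and $p_N$ is any integer sequence with $p_N/N^{1-\nu/2}\to\infty$. An estimator is any measurable function of $(Y,Z,X)$. Our main lower bound shows that consistency itself is lost, however slowly this ratio grows (see Appendix B.4 for a proof).

**Theorem 3.1** (No consistent estimator). *Fix $\mathcal J>0$. There are matrices $X_N$ with at most $p_N$ covariates that have the following property. For every sequence of estimators $\tilde\tau_N$ and all $R,\eta>0$, there are an effect $\tau\in\mathbb R$ and fixed outcomes $b_N$, satisfying $\mathrm A_\nu$ with constant $\mathcal J$, such that*
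$$\liminf_{N\to\infty}\mathbb P(|\tilde\tau_N-\tau|\le R)\le\eta.$$

The construction uses outcomes of growing variance and leverages close to one. The next two results show that excluding either feature alone does not restore (2.2) (see Appendices B.4 and B.5 for proofs).

**Proposition 3.1** (Gaussian errors). *Fix $\sigma>0$ and $\mathcal J>(2\sqrt\pi\sigma)^{-1}$. There are matrices $X_N$ with at most $p_N$ covariates such that, if $b=X\beta+\varepsilon$ with i.i.d. $\mathcal N(0,\sigma^2)$ errors, then $\mathrm A_\nu$ holds in probability with constant $\mathcal J$. Yet, under the joint law of $(\varepsilon,Z)$,*
$$\mathbb P(|\hat\tau-\tau|\le x)\le2\Phi(x\sqrt m/\sigma)-1\quad\text{for all }x>0.\tag{3.1}$$
*In particular, (2.2) fails when $12(1-\lambda)\sigma^2\mathcal J^2>1$.*

**Proposition 3.2** (Small leverages). *Fix $\mathcal J>0$ and an even integer $q\ge2$. There are at most $p_N$ covariates, the indicators of disjoint blocks of size $q$, and outcomes satisfying $\mathrm A_\nu$ with constant $\mathcal J$, such that $\max_i\ell_i\le1/q$ for large $N$ and*
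$$\sqrt N(\hat\tau-\tau)\xrightarrow{d}\mathcal N\big(0,\{12\lambda(1-\lambda)(1-1/q)^2\mathcal J^2\}^{-1}\big).$$

**Remark 3.1** (The boundary case). Without $\mathrm A_\nu$, the approximation in Theorem 2.1 is already inaccurate at $p=\lfloor cN^{3/4}\rfloor$, for any $c>0$. Give each of $p$ units its own indicator. Their residuals vanish, so $n(t)\ge\binom p2$ and $\liminf\Psi(1/2)>1/2$ for all outcomes. However, the proof of (3.1) applies to every $X$ and $\sigma$. Taking $\sigma=N$ shows that $\mathbb P(|\hat\tau-\tau|\le1)\to0$ for some outcomes. So $\Delta$ cannot be replaced by $o(1)$ in this case.

## 4 Efficiency loss by regression adjustment under heavy tails

Assumption $\mathrm A_\nu$ involves no moments, but it concerns least squares residuals, which heavy tails can distort. To quantify this, let
$$b=X\beta+\varepsilon,$$
where the $\varepsilon_i$ are i.i.d., independent of $X$, with a density $f\in L^2(\mathbb R)$. Define
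$$s_N^2=N^{-1}\|P_0\varepsilon\|^2,\qquad J(s)=\int(f*\phi_s)^2,$$
where $\phi_s$ is the $\mathcal N(0,s^2)$ density and $J(0)=\int f^2$. The function $J$ is continuous and strictly decreasing.

If $\beta$ were known, the unadjusted estimator applied to $Y-X\beta$ would satisfy (2.2) with $\mathcal J=J(0)$ (GDKS, Theorem 2.4). We call this the oracle limit. The results of this section are proved in Appendix B.6.

**Theorem 4.1** (Cost of the least squares fit). *Suppose that the covariate vectors are i.i.d. nondegenerate Gaussian and $1\le p=o(N)$. Then the randomization distribution of*
$$\sqrt{12\lambda(1-\lambda)N}\;J(s_N)\,(\hat\tau-\tau)$$
*converges weakly, in probability, to $\mathcal N(0,1)$.*

Write $A_N\asymp_Pa_N$ if both $A_N/a_N$ and $a_N/A_N$ are bounded in probability.

**Corollary 4.1** (Thresholds under power tails). *Suppose in addition that $x^\alpha\mathbb P(|\varepsilon_1|>x)$ has a finite positive limit as $x\to\infty$, where $0<\alpha<2$. Then*
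$$|\hat\tau-\tau|\asymp_PN^{-1/2}+\sqrt p\,N^{1/\alpha-3/2}.\tag{4.1}$$
*The estimator has the oracle limit if and only if $p=o(N^{2-2/\alpha})$. It is consistent if and only if $p=o(N^{3-2/\alpha})$.*

Gaussian covariates give the worst rate within a large class of designs.

**Proposition 4.1** (Other covariates). *Let the errors be as in Corollary 4.1. For any fixed matrices $X_N$ with $p=o(N^{3/4})$ or $\max_i\ell_i\to0$, the error $|\hat\tau-\tau|$ is $O_P$ of the right side of (4.1).*

**Remark 4.1** (Comparison with the unadjusted estimator). When $\beta=0$, the unadjusted estimator has the oracle limit for every $\alpha$. Adjusting for one irrelevant Gaussian covariate then costs a random constant factor at $\alpha=1$, the root-$N$ rate for $\alpha<1$, and consistency for $\alpha\le2/3$. A loss of the first kind is visible in Table 3(b) of GDKS. With $t_1$ errors and an irrelevant uniform covariate, adjustment lengthens their balanced-design interval from 1.98 to 3.03.

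## 5 Discussion

Pair-count conditions free rank-based inference from moments because a small group of tightly packed residuals can determine the effect. The same feature limits the number of covariates, since the fit can absorb that group. The quantity $\rho$ bounds the extent to which it does so, and the bound (2.1) can be computed before any outcome is seen.

Our two thresholds differ in kind. The threshold $N^{1-\nu/2}$ binds every estimator. The threshold $N^{2-2/\alpha}$ concerns the least squares fit, and it suggests using a robust fit when tails are very heavy. We have not treated robust fits or heterogeneous effects, and we have not optimized the term $N^{-3/16}$ in Theorem 2.1.

## Bibliography

Blattberg, R. and Sargent, T. (1971) Regression with non-Gaussian stable disturbances: Some sampling results. *Econometrica*, 39, 501–510.

Bolthausen, E. (1984) An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete*, 66, 379–386.

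Boucheron, S., Bousquet, O. and Lugosi, G. (2005) Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 323–375.

Chen, X., Kiesel, J. W. and Woody, J. R. (2026) Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561.

Chen, X. and Li, F. (2026) Design-based theory for covariate adjustment in generalized pairwise comparisons. arXiv:2602.18383.

Diaconis, P. and Shahshahani, M. (1981) Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, 57, 159–179.

Fisher, R. A. (1935) *The Design of Experiments*. Oliver and Boyd.

Ghosh, A., Deb, N., Karmakar, B. and Sen, B. (2022) Efficiency of regression (un)-adjusted Rosenbaum's rank-based estimator in randomized experiments. arXiv:2111.15524. Revised in 2026 as *Robustness and efficiency of Rosenbaum's rank-based estimator in randomized trials: A design-based perspective*.

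Hodges, J. L. and Lehmann, E. L. (1963) Estimates of location based on rank tests. *Annals of Mathematical Statistics*, 34, 598–611.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Huber, P. J. (1973) Robust regression: Asymptotics, conjectures and Monte Carlo. *Annals of Statistics*, 1, 799–821.

Lei, L. and Ding, P. (2021) Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika*, 108, 815–828.

Lin, W. (2013) Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Annals of Applied Statistics*, 7, 295–318.

Lou, Z., Shao, J., Ye, T., Wang, T., Yi, Y. and Du, Y. (2026) Covariate adjustment for Wilcoxon two sample statistic and test. arXiv:2602.16040.

Lu, X., Yang, F. and Wang, Y. (2023) Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

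Mammen, E. (1996) Empirical process of residuals for high-dimensional linear models. *Annals of Statistics*, 24, 307–335.

Rosenbaum, P. R. (2002) Covariance adjustment in randomized experiments and observational studies. *Statistical Science*, 17, 286–327.

Sen, P. K., Jurečková, J. and Picek, J. (2015) Rank tests for corrupted linear models. arXiv:1503.07003.

# Appendices A–C

## A Main technical tools

Unless stated otherwise, label the units so that $e_1\le\dots\le e_N$. Put $\theta=m(N-m)/\{N(N-1)\}\le1/2$, so that $\operatorname{Cov}(Z)=\theta(I-N^{-1}\mathbf 1\mathbf 1^\top)$. With $g=P_0Z$,
$$S(t):=2W(\tau+t)=\sum_{i,j}Z_i(1-Z_j)\operatorname{sgn}\{e_i-e_j-t(1-g_i+g_j)\}.$$
We compare $S(t)$ with the tie-free null statistic
$$T=\sum_{i,j}Z_i(1-Z_j)\operatorname{sgn}(i-j)=\sum_iZ_i(2i-N-1),$$
which has mean zero and variance $m(N-m)(N+1)/3$.

Let $U_+(t)$ count the pairs with $Z_i=1$, $Z_j=0$, $|e_i-e_j|\le t$ and $i>j$. Let $U_-(t)$ count those with $i<j$. Put $Q(t)=\sum_ic_i(t)g_i^2$. These three processes are nondecreasing in $t$, even when $S$ is not monotone. Their means are
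$$\mathbb EU_\pm(t)=\theta n(t),\qquad \mathbb EQ(t)=\theta\sum_i\ell_ic_i(t)\le\rho\{K(t)+N^{3/2}\}.\tag{A.1}$$
The pairs that the fit may disturb are counted by
$$D_\delta(t)=\#\{(i,j):|g_i-g_j|\ge\delta,\ |e_i-e_j|\le t(1+|g_i-g_j|)\}.$$

**Proposition A.1.** *For every assignment, $t>0$ and $\delta\in(0,1/2]$,*
$$T-2U_+((1+\delta)t)-2D_\delta(t)\le S(t)\le T-2U_+((1-\delta)t)+2D_\delta(t),$$
$$S(-t)\ge T+2U_-((1-\delta)t)-2D_\delta(t),\qquad S(0)\ge T-2U_+(t),$$
*and $D_\delta(t)\le20\delta^{-2}Q(t)$.*

*Proof.* Take a treated unit $i$ and a control unit $j$, and put $d=|g_i-g_j|$. There are three cases for their term in $S(t)$.

* If $d<\delta$, the term equals $-1$ when $i<j$ or $e_i-e_j\le(1-\delta)t$. It equals $+1$ when $e_i-e_j>(1+\delta)t$.
* If $d\ge\delta$ and $|e_i-e_j|>t(1+d)$, the term equals $\operatorname{sgn}(i-j)$, and the pair is not counted in $U_\pm((1+\delta)t)$.
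* Every other pair is counted in $D_\delta(t)$ and contributes an error of at most 2.

This proves the first display. The bound for $S(-t)$ is symmetric. The statistic $S(0)$ differs from $T$ only through tied pairs, which gives its bound.

For a pair counted in $D_\delta(t)$, we have $1+(e_i-e_j)^2/t^2\le1+(1+d)^2\le5d^2/\delta^2$. Therefore
$$D_\delta(t)\le\frac5{\delta^2}\sum_{i,j}\frac{2g_i^2+2g_j^2}{1+(e_i-e_j)^2/t^2}=\frac{20}{\delta^2}Q(t).\qquad\square$$

Lemma C.2 shows that $U_\pm$ and $Q$ stay close to their means for all $t$ simultaneously. This controls the sign of $S$ on the whole line and replaces the monotonicity assumption.

## B Proofs of the main results

### B.1 Proof of Theorem 2.1

Lemma C.1(b) gives $\sum_i\ell_ic_i\le p\sqrt K$, and $K+N^{3/2}\ge2N^{3/4}\sqrt K$. Also $\sum_i\ell_ic_i\le K\max_i\ell_i$. This proves (2.1).

Work on the event of Lemma C.2. For $s>0$, Lemma C.1(a) gives $K(2s)\le C\{n((1-\delta)s)+N\}$. Put $\eta=C_1\delta^{-2}(\rho+N^{-3/16})$, where $C_1$ is a sufficiently large absolute constant. By Proposition A.1 and (A.1), for all $s>0$,
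$$\begin{aligned}
S(s)&\le T-(2\theta-\eta)\,n((1-\delta)s)+\eta N^{3/2},\\
\min\{S(s),S(0)\}&\ge T-(2\theta+\eta)\,n((1+\delta)s)-\eta N^{3/2},\\
S(-s)&\ge T+(2\theta-\eta)\,n((1-\delta)s)-\eta N^{3/2}.
\end{aligned}$$
We may assume $\eta\le\theta/8$, since otherwise the theorem holds trivially for large $C$. We may also restrict to $|T|<\theta N^2/4$, which fails with probability $O(1/N)$. As $n(s)=\binom N2$ for large $s$, the function $S$ is then negative near $+\infty$ and positive near $-\infty$. Both terms in the definition of $\hat\tau$ are therefore finite.

Since $n$ is nondecreasing, we obtain two implications.

* If $T<(2\theta-\eta)n((1-\delta)t)-\eta N^{3/2}$, then $S<0$ on $[t,\infty)$, so $\hat\tau-\tau\le t$.
* If $T>(2\theta+\eta)n((1+\delta)t)+\eta N^{3/2}$, then $S>0$ on $(-\infty,t]$, so $\hat\tau-\tau\ge t$.

By the combinatorial Berry–Esseen theorem (Bolthausen, 1984), the distribution function of $T/\operatorname{sd}(T)$ is within $CN^{-1/2}$ of $\Phi$. Further,
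$$2\theta/\operatorname{sd}(T)=\sqrt{12\lambda_N(1-\lambda_N)}\,N^{-3/2}\{1+O(1/N)\},$$
and $|\Phi((1+a)y+a')-\Phi(y)|\le C(|a|+|a'|)$ for all $y$ when $|a|\le1/2$. Hence
$$\mathbb P(\hat\tau-\tau\le t)\ge\Psi((1-\delta)t)-C\eta,\qquad\mathbb P(\hat\tau-\tau<t)\le\Psi((1+\delta)t)+C\eta.$$
Apply the second bound at $t'\downarrow t$ and use the right continuity of $\Psi$. Finally, replacing $b$ by $-b$ reverses the sign of $\hat\tau-\tau$ and preserves $n$ and $\rho$. $\square$

### B.2 Proof of Theorem 2.2

Suppose first that $\rho\to0$. Take $t=hN^{-1/2}$ in Theorem 2.1, and let $N\to\infty$ and then $\delta\downarrow0$. This gives (2.2). By (2.1), it remains to show that $\rho\to0$ when $p\le C_0N^{1-\nu/2}$.

Apply dominated convergence to (C.1), with the bound in Lemma C.1(a). For $u\in\{\nu,1/2\}$ and $h>0$ this yields
$$N^{u-2}K(hN^{-u})\to2h\mathcal J\int_0^\infty\frac{2x^2}{(1+x^2)^2}\,dx=\pi h\mathcal J.\tag{B.1}$$
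Fix $H>1$, and set $t_0=N^{-1/2}/H$ and $t_1=HN^{-\nu}$. We bound the ratio defining $\rho$ on three ranges.

For $t\le t_0$, it is at most $K(t_0)/N^{3/2}\to\pi\mathcal J/H$.

For $t\ge t_1$, it is at most $p/\sqrt{K(t_1)}\le C_0(\pi H\mathcal J)^{-1/2}+o(1)$.

For $t_0\le t\le t_1$, use the matrices $G_t$ of Lemma C.1(b), and put $\kappa(t)=\mathbf 1^\top G_t\mathbf 1=K(t)/t$. We have $0\preceq G_t-G_{t_1}\preceq G_t$. Also $\ell^\top G_t\ell\le\kappa(t)$, because the entries of $G_t$ are positive and $0\le\ell_i\le1$. The Cauchy–Schwarz inequality gives
$$\ell^\top G_t\mathbf 1\le\ell^\top G_{t_1}\mathbf 1+\sqrt{\kappa(t)\{\kappa(t)-\kappa(t_1)\}}.$$
Since $\kappa$ is nonincreasing, division by $\kappa(t)$ gives
$$\frac{\sum_i\ell_ic_i(t)}{K(t)}\le\frac p{\sqrt{K(t_1)}}+\sqrt{1-\frac{\kappa(t_1)}{\kappa(t_0)}}.$$
The last term tends to zero by (B.1). Letting $H\to\infty$ proves that $\rho\to0$. $\square$

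### B.3 Proof of Theorem 2.3

Put $r=N^{-\nu}$ and $\hat t=\hat\tau-\tau=O_P(r)$. Let $\hat n$ and $\tilde n$ be the analogues of $n$ for the vectors $\hat e$ and $e-\hat tZ$. For $0<h<1$,
$$\hat n((1-h)r)\le N^2r\hat{\mathcal J}\le N+\hat n(r)+\hat n(hr).$$
It therefore suffices to show that $\hat n(hr)/(N^2r)\to h\mathcal J$ in probability for each $h>0$.

By Lemma C.2, (B.1) and monotonicity, $U_\pm(xr)/(N^2r)\to\lambda(1-\lambda)\mathcal Jx$ in probability, uniformly for bounded $x>0$. So the number of treated–control pairs with $(e_i-e_j)/r$ in an interval $I$ is
$$\{\lambda(1-\lambda)\mathcal J|I|+o_P(1)\}N^2r,$$
uniformly over intervals in any bounded set. Translating $I$ by $\hat t/r$ changes this count by $o_P(N^2r)$. Differences within an arm are the same for $e$ and $e-\hat tZ$. Thus $\tilde n(hr)/(N^2r)\to h\mathcal J$ in probability.

Passing from $e-\hat tZ$ to $\hat e$ adds $\hat t(g_i-g_j)$ to each difference. Suppose that $|\hat t|\le Hr$ and $H\delta<h$. Differences with $|g_i-g_j|<\delta$ move by at most $H\delta r$. Any other pair counted in $\hat n(hr)$ or $\tilde n(hr)$ is counted in $D=D_\delta((h+H)r)$. Consequently,
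$$\tilde n((h-H\delta)r)-D\le\hat n(hr)\le\tilde n((h+H\delta)r)+D.$$
By Proposition A.1, (A.1) and (B.1), $\mathbb ED=O(\rho N^2r)=o(N^2r)$. Let $N\to\infty$, then $\delta\downarrow0$, and then $H\to\infty$. $\square$

### B.4 Proofs of Theorem 3.1 and Proposition 3.1

In this proof the units are not sorted. Take $\sigma=N$ and $\mathcal J_1=\mathcal J$ for the theorem. Take the given $\sigma$ and $\mathcal J_1=\mathcal J-(2\sqrt\pi\sigma)^{-1}$ for the proposition.

*The covariates.* Set
$$k=\min\{p_N,\lfloor N^{1-\nu/4}\rfloor\},\qquad s=\frac{k^2}{2\sqrt\pi\,\mathcal J_1N^2}.$$
Then $k=o(N)$, $s\to0$ and $s/N^{-\nu}\to\infty$. For large $N$, choose $a\in(0,1)$ with $a\sigma/\sqrt{1+a^2}=s$. Let $u_1,\dots,u_N$ be the standard basis. The columns of $X$ are $\mathbf 1$ and
$$u_j-au_{k+j},\qquad 1\le j\le k.$$

*The residuals.* Draw $b\sim\mathcal N(0,\sigma^2I)$; adding $X\beta$ would not change $e$. Let $V$ be the orthogonal complement of the last $k$ columns. It has the orthonormal basis
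$$(au_j+u_{k+j})/\sqrt{1+a^2}\quad(j\le k),\qquad u_i\quad(i>2k).$$
Split the units into groups $\{1,\dots,k\}$, $\{k+1,\dots,2k\}$ and $\{2k+1,\dots,N\}$. Within each group, the projection of $b$ onto $V$ is an i.i.d. centered normal sample. The standard deviations are $s$, $\sigma/\sqrt{1+a^2}$ and $\sigma$, respectively.

The vector $e$ is obtained by subtracting a multiple of the projection of $\mathbf 1$ onto $V$, which is constant on each group. So, on each group, $e$ is a translate of that normal sample.

*The pair counts.* Fix $H>1$. The following estimates are uniform over $t\in[N^{-1/2}/H,HN^{-\nu}]$.

Two residuals in the first group are within $t$ with probability $\{1+o(1)\}t/(\sqrt\pi s)$, because $t/s\to0$. This probability is at least a constant times $N^{3/2}/k^2\ge k^{-1/2}$. By Lemma C.3, the group contributes $\{\mathcal J_1+o_P(1)\}N^2t$ pairs. By the same lemma, the third group contributes $\{(2\sqrt\pi\sigma)^{-1}+o_P(1)\}N^2t$.

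The last two groups have standard deviations bounded below. By Kolmogorov's bound for empirical distribution functions, every interval of length $2t$ contains $O_P(Nt+\sqrt N)=O_P(Nt)$ of their residuals, uniformly in its position. The remaining pairs therefore number $O_P(kNt)=o_P(N^2t)$. Hence
$$\sup_{N^{-1/2}/H\le t\le HN^{-\nu}}\Big|\frac{n(t)}{\mathcal JN^2t}-1\Big|\xrightarrow{P}0.$$
Let $\mathcal G_N$ be the set of $b$ for which this supremum, with $H=H_N$, is at most $1/H_N$. If $H_N\to\infty$ slowly enough, then $\mathbb P(b\in\mathcal G_N)\to1$. Every sequence $b_N\in\mathcal G_N$ satisfies $\mathrm A_\nu$ with constant $\mathcal J$.

*Completion of Theorem 3.1.* Let $\mathbb Q_\tau$ be the law of $(Y,Z)$ with this random $b$. Pinsker's inequality bounds the total variation distance between $\mathbb Q_\tau$ and $\mathbb Q_0$ by $|\tau|\sqrt m/(2\sigma)$, which tends to zero.

Choose $L\ge1/\eta$ effects $\tau_1,\dots,\tau_L$ more than $2R$ apart. The events $\{|\tilde\tau_N-\tau_l|\le R\}$ are disjoint, so
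$$\sum_{l=1}^L\mathbb Q_{\tau_l}(|\tilde\tau_N-\tau_l|\le R)\le1+o(1).$$
Some summand therefore has lower limit at most $1/L$. That summand is the average over $b$ of a randomization probability. Choose $b_N\in\mathcal G_N$ at which this probability is at most its average divided by $\mathbb P(b\in\mathcal G_N)$. This proves the theorem.

*Completion of Proposition 3.1.* Let $\bar Y_1$ be the treated mean. Equivariance gives $\hat\tau(Y)=\bar Y_1+\hat\tau(Y-\bar Y_1Z)$. Given $Z$, the two terms are independent, and the first is normal with variance $\sigma^2/m$. Such a normal variable falls in an interval of length $2x$ with probability at most $2\Phi(x\sqrt m/\sigma)-1$. This proves (3.1). $\square$

### B.5 Proof of Proposition 3.2

Take $k$ as in Appendix B.4, and put $M=qk$. Give $M$ units the values of a grid, symmetric about zero, with step $M/(\mathcal JN^2)$. Form $k$ blocks, each from $q/2$ pairs of opposite values. Give the other units the values $5,10,\dots,5(N-M-1)$ and minus the sum of these.

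Every block sums to zero, as does the remainder, so $e=b$. The leverages are at most $1/q$ for large $N$. The step of the grid is $o(N^{-1/2})$, and its length tends to zero more slowly than $N^{-\nu}$. Hence $n(hN^{-u})\sim h\mathcal JN^{2-u}$ for $u\in[\nu,1/2]$.

Let $w=(I-P)Z$. Then $w_i$ is $Z_i$ minus the mean of $Z$ over its block, the remainder counting as one block. For treated $i$ and control $j$ we have $0\le w_i-w_j\le2$, so $S$ is nonincreasing. For $t=hN^{-1/2}>0$,
$$T-S(t)=\sum_{i>j}Z_i(1-Z_j)\big[1-\operatorname{sgn}\{e_i-e_j-t(w_i-w_j)\}\big].$$
For large $N$, only grid pairs within $2t$ contribute, and only $O(M)$ grid pairs share a block. For grid units in different blocks, the law of $(Z_i,Z_j,w_i-w_j)$ does not depend on the pair, and
$$\mathbb E\{Z_i(1-Z_j)(w_i-w_j)\}\to\lambda(1-\lambda)(1-1/q).$$
Summing over the grid gives
$$N^{-3/2}\,\mathbb E\{T-S(t)\}\to2\lambda(1-\lambda)(1-1/q)\mathcal Jh.$$
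At most $MN$ swaps of two assignments involve a grid unit, and each changes the sum by $O(N^{3/2}/M)$. By (C.2), its variance is $O(N^3/M)=o(N^3)$. Negative $h$ is treated symmetrically.

Finally, $N^{-3/2}T\xrightarrow{d}\mathcal N(0,\lambda(1-\lambda)/3)$. Inverting the monotone function $S$ as in Appendix B.1 gives the stated limit. $\square$

### B.6 Proofs of the results in Section 4

*Proof of Theorem 4.1.* The matrix $P_0$ projects onto a uniformly distributed $p$-dimensional subspace of $\mathbf 1^\perp$. Each $\ell_i$ is $1-1/N$ times a $\mathrm{Beta}(p/2,(N-1-p)/2)$ variable. Since $p=o(N)$, chi-squared tail bounds and a union bound give $\max_i\ell_i\to0$ in probability. By Theorem 2.1, it suffices to show that for each $h>0$,
$$N^{-3/2}\,n\big(h/\{\sqrt NJ(s_N)\}\big)\xrightarrow{P}h.\tag{B.2}$$

Let $\varepsilon^\circ=\varepsilon-\bar\varepsilon\mathbf 1$. By rotation invariance we may write, jointly in distribution with $\varepsilon$,
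$$P_0\varepsilon=B\varepsilon^\circ-\sqrt{B(1-B)}\,\|\varepsilon^\circ\|\,\xi^\perp/\|\xi^\perp\|.$$
Here $B$ has the above beta law, $\xi\sim\mathcal N(0,I)$, and $B,\xi,\varepsilon$ are independent. The vector $\xi^\perp=\xi-\bar\xi\mathbf 1-\zeta\varepsilon^\circ/\|\varepsilon^\circ\|$ is the projection of $\xi$ orthogonal to $\mathbf 1$ and $\varepsilon^\circ$, so $\zeta$ is standard normal.

We have $s_N^2=B\|\varepsilon^\circ\|^2/N$. Also $B\to0$ and $\|\xi^\perp\|^2/N\to1$ in probability. Since $e=\varepsilon^\circ-P_0\varepsilon$, it follows that
$$e=A(\varepsilon+s'\xi)+c\mathbf 1,\qquad A\xrightarrow{P}1,\quad s'/s_N\xrightarrow{P}1,\tag{B.3}$$
for random scalars $A$, $s'$ and $c$.

For fixed $s\ge0$, the variable $\varepsilon_1-\varepsilon_2+s(\xi_1-\xi_2)$ has density
$$\psi_s(x)=\frac1{2\pi}\int|\hat f(\omega)|^2e^{-s^2\omega^2}\cos(\omega x)\,d\omega,\qquad\psi_s(0)=J(s).$$
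This shows that $J$ is continuous and strictly decreasing, with $sJ(s)\to(2\sqrt\pi)^{-1}$ as $s\to\infty$. Hence $J(s)\asymp(1+s)^{-1}$, and $J(s')/J(s_N)\to1$ in probability.

Moreover,
$$0\le\psi_s(0)-\psi_s(x)\le\min\{\psi_0(0)-\psi_0(x),\ Cx^2/s^3\}.$$
Use the first bound for $s\le1$ and the second for $s>1$. It follows that $\psi_s(x)/J(s)\to1$ as $|x|/(1+s)\to0$, uniformly in $s$.

Now apply Lemma C.3 to the vectors $(\varepsilon_i,\xi_i)$. Its uniformity permits the random strip determined by (B.3) and $t=h/\{\sqrt NJ(s_N)\}$. That strip has measure $\{2h+o_P(1)\}N^{-1/2}$ under the law of a difference of two such vectors. Multiplying by $\binom N2$ gives (B.2). $\square$

*Proof of Corollary 4.1.* The sum $N^{-2/\alpha}\sum_i\varepsilon_i^2$ converges in law to a positive stable variable. Truncation gives $\sum_i|\varepsilon_i|=O_P(N^{\max(1,1/\alpha)}\log N)$, so $N\bar\varepsilon^2=o_P(N^{2/\alpha})$. Since $B\asymp_Pp/N$, we obtain $s_N\asymp_P\sqrt p\,N^{1/\alpha-1}$.

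Theorem 4.1 gives $|\hat\tau-\tau|\asymp_P(1+s_N)/\sqrt N$. This is (4.1), and the consistency criterion follows. The oracle limit holds exactly when $J(s_N)\to J(0)$ in probability, that is, when $s_N\to0$ in probability. $\square$

*Proof of Proposition 4.1.* Given the unordered errors, exchangeability shows that $\|P_0\varepsilon\|^2$ has mean $p\|\varepsilon^\circ\|^2/(N-1)$. Hence $s_N=O_P(\sqrt p\,N^{1/\alpha-1})$.

Choose $M$ with $\mathbb P(|\varepsilon_1|>M)<1/8$. At most $N/4$ entries of $P_0\varepsilon$ exceed $2s_N$ in absolute value. So, with probability tending to one, half of the residuals lie in an interval of length $L=2M+4s_N$, and $n(L)\ge N^2/16$. Lemma C.1(a) then gives $n(hL/\sqrt N)\ge\{h/32-o(1)\}N^{3/2}$. Taking $h$ large in Theorem 2.1 yields $\hat\tau-\tau=O_P(L/\sqrt N)$. $\square$

## C Some technical lemmas

**Lemma C.1.** *The following hold for every $e\in\mathbb R^N$ and all $t,x>0$, with $C$ an absolute constant.*

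*(a) $n(xt)\le(x+2)\{2n(t)+N\}$, and $n(t)\le K(t)\le K(2t)\le C\{n(t/2)+N\}$.*

*(b) The matrices $G_t$ with entries $t/\{t^2+(e_i-e_j)^2\}$ satisfy $G_t\succeq G_{t'}\succeq0$ for $t\le t'$. Moreover, $c_i(t)\le\sqrt{K(t)}$.*

*Proof.* (a) Divide the line into half-open cells of length $t$, and let $N_j$ be the number of residuals in cell $j$. Then $\sum_jN_jN_{j+l}\le\sum_jN_j^2\le2n(t)+N$ for each $l$. Summing over $0\le l\le x+1$ gives the first claim. The others follow from it, the definition of $K$, and the identity
$$K(t)=N+2\int_0^\infty n(xt)\frac{2x}{(1+x^2)^2}\,dx.\tag{C.1}$$

(b) For $v\in\mathbb R^N$,
$$v^\top G_tv=\frac12\int e^{-t|\omega|}\Big|\sum_jv_j\exp(\mathrm i\omega e_j)\Big|^2d\omega,$$
which gives the ordering. The matrix $tG_t$ has unit diagonal and row sums $c_i(t)$. The Cauchy–Schwarz inequality therefore gives $c_i(t)^2\le\mathbf 1^\top(tG_t)\mathbf 1=K(t)$. $\square$

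**Lemma C.2.** *There is an absolute constant $C$ such that, with probability at least $1-CN^{-3/16}$, each $V\in\{U_+,U_-,Q\}$ satisfies*
$$|V(t)-\mathbb EV(t)|\le4N^{-3/16}\{K(t)+N^{3/2}\}\quad\text{for all }t>0.$$

*Proof.* The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives, for any function $F$,
$$\operatorname{Var}F(Z)\le\frac1{2N}\sum_{i<j}\mathbb E\{F(Z^{ij})-F(Z)\}^2,\tag{C.2}$$
where $Z^{ij}$ is $Z$ with entries $i$ and $j$ swapped. We first show that $\operatorname{Var}V(t)\le4K(t)^{3/2}$.

Unit $i$ has at most $2c_i$ neighbors within $t$, so a swap changes $U_\pm$ by at most $2c_i+2c_j$. Thus $\operatorname{Var}U_\pm\le4\sum_ic_i^2\le4K^{3/2}$.

Next, $Q=Z^\top AZ$ with $A=P_0\operatorname{diag}(c)P_0\succeq0$. Here $A\mathbf 1=0$, $\|A\|\le\sqrt K$ and $\operatorname{tr}A\le K$. Let $v_{ij}$ be the difference of the $i$th and $j$th basis vectors. A swap changes $Q$ by at most $2|v_{ij}^\top AZ|+v_{ij}^\top Av_{ij}$, and
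$$\sum_{i<j}\mathbb E(v_{ij}^\top AZ)^2=N\theta\operatorname{tr}A^2,\qquad\sum_{i<j}(v_{ij}^\top Av_{ij})^2\le2N\|A\|\operatorname{tr}A.$$
Hence $\operatorname{Var}Q\le(4\theta+2)\|A\|\operatorname{tr}A\le4K^{3/2}$.

To obtain uniformity, put $\eta=N^{-3/16}$ and $\mu(t)=\mathbb EV(t)\le K(t)$. The function $R(t)=K(t)+\mu(t)+N^{3/2}$ is nondecreasing. For $j\ge0$, let $R_j=(1+\eta)^jN^{3/2}$ and $I_j=\{t:R_j\le R(t)<R_{j+1}\}$.

On a nonempty $I_j$, the mean $\mu$ varies by at most $\eta R_j$. The infimum and supremum of $V$ over $I_j$ are monotone limits of its values, so each has variance at most $4(2R_j)^{3/2}$. By Chebyshev's inequality, both lie within $\eta R_j$ of their means, except with probability $C\eta^{-2}R_j^{-1/2}$. When they do, $|V-\mu|\le2\eta R_j\le4\eta(K+N^{3/2})$ throughout $I_j$. The exceptional probabilities sum to at most $C\eta^{-3}N^{-3/4}=CN^{-3/16}$. $\square$

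**Lemma C.3.** *Let $V_1,\dots,V_k$ be i.i.d. in $\mathbb R$ or $\mathbb R^2$. For a strip $A=\{x:|v^\top x|\le t\}$, let $\mu(A)=\mathbb P(V_1-V_2\in A)$, and let $\hat\mu(A)$ be the fraction of pairs $i<j$ with $V_i-V_j\in A$. Then, uniformly over the law of $V_1$,*
$$\mathbb E\sup_A\frac{|\hat\mu(A)-\mu(A)|}{\mu(A)+k^{-1/2}}\to0\quad\text{as }k\to\infty.$$

*Proof.* The statistic $\hat\mu$ is an average, over permutations, of empirical measures $\mu^*$ of $\lfloor k/2\rfloor$ independent differences (Hoeffding, 1963). By convexity it suffices to treat $\mu^*$.

Strips form a VC class. The relative deviation inequalities for such classes (Boucheron et al., 2005, Theorem 5.1) give, with probability at least $1-k^{-2}$,
$$|\mu^*(A)-\mu(A)|\le C\Big\{\sqrt{\mu(A)\log k/k}+\log k/k\Big\}\quad\text{for all }A.$$
On this event the ratio in the statement is at most $Ck^{-1/4}\sqrt{\log k}$. It is always at most $\sqrt k$, so its expectation tends to zero. $\square$
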